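\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}_e}

\title{A First-Order Proof of the Factor-3 Guarantee\\ for Bandit Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit samplers learn which neighbors to aggregate while a graph neural
network (GNN) is being trained. The main theorem of Liu et al.\ (2020) bounds
the cumulative effective variance of such a sampler by $3$ times the optimum
plus $10\sqrt{Tn^4\ln(n/k)/k^3}$, when $k$ of $n$ neighbors are drawn in each
of $T$ steps. Its proof combines a second-order analysis of EXP3.M with a
convexity lemma for distributions over subsets. In this paper, we prove the
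theorem from one potential, a linear bound on the exponential, and one
completed square. The proof takes about half a page, keeps the same parameters
and range of $T$, and lowers the constant $10$ to $2.7$. A short addition gives
the bound, with constant $10$, when the embeddings depend on earlier samples and
the optimum is chosen in hindsight.
\end{abstract}

\section{Introduction}

A graph neural network computes the embedding of a vertex from the embeddings
of its neighbors. On large graphs this aggregation is usually estimated from a
few sampled neighbors~\cite{hamilton}. The sampler of least variance depends on
all the embeddings, which move during training and are seen only when sampled.

Liu et al.~\cite{liu} proposed to learn the sampler with an adversarial bandit
algorithm, and showed that it comes within a factor of $3$ of the best fixed
sampler. Their proof adapts those of Salehi et al.~\cite{salehi} and Uchiya et
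al.~\cite{uchiya}. It expands the exponential to second order and bounds the
second moments of the reward estimates. It removes the capped arms and later
restores their rewards. It then averages over $k$-subsets, differentiates the
variance with respect to the probability of a subset, and returns from rewards
to variances through a convexity lemma.

{\bfseries Present work}. We observe that a factor of $3$ leaves enough room
for a first-order argument. The crude bound $e^x\le 1+1.8x$ on $[0,1]$ loses a
factor $1.8$, exploration loses a factor $1/0.6$, and the product is $3$. The
identity
\begin{equation}\label{eq:square}
\frac{p-3q}{q^2}-3\Big(\frac1q-\frac3p\Big)=\frac{(p-3q)^2}{pq^2}
\end{equation}
carries this factor from rewards to variances, one neighbor at a time.

To summarize, (\textbf{1}) we prove the theorem with no second moments, no
calculus over subsets and no auxiliary regret bound. (\textbf{2}) We obtain a
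smaller additive term, and we also cover a random optimum chosen in hindsight.
(\textbf{3}) The proof in~\cite{liu} adopts three conventions that the printed
statement does not mention. We adopt them too, and show that the statement is
false if any one of them is dropped.

\section{Problem Setting}

Fix a vertex with neighbors $1,\dots,n$ and a sample size $1\le k<n$. (For
$k=n$ there is only one sampler and nothing to prove.) At step $t$, neighbor
$j$ has aggregation weight $\alpha_j(t)\ge0$ and embedding $h_j(t)$. As
in~\cite{liu}, we assume $\sum_j\alpha_j(t)=1$ and $\|h_j(t)\|\le1$. We write
$a_j(t)=\alpha_j(t)\|h_j(t)\|^2$, and use only that
\begin{equation}\label{eq:a}
a_j(t)\ge0,\qquad \sum_j a_j(t)\le1 .
\end{equation}

A sampler $Q$ is a distribution on the $k$-subsets $S$ of the neighbors. Its
inclusion probabilities $p_j=\Pr(j\in S)$ satisfy $p_j\le1$ and $\sum_jp_j=k$.
The quantity on both sides of the theorem is
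\begin{equation}\label{eq:var}
\V^t(Q)=\sum_{j=1}^n\frac{a_j(t)}{p_j}\qquad(\text{with }0/0=0).
\end{equation}
It is introduced in~\cite{liu} as an upper bound on the second moment of the
estimator $\sum_{j\in S}\alpha_jh_j/p_j$. Following the analysis there, we call
it the \emph{effective variance}. When comparing with a sampler we may assume
that all $p_j>0$. Indeed, mixing in the uniform sampler with weight
$\varepsilon$ multiplies~\eqref{eq:var} by at most $1/(1-\varepsilon)$, and we
can let $\varepsilon\to0$.

The vector $a(t)$ is fixed before the sample $S^t$ of step $t$ is drawn, and may
depend on all earlier samples. We write $\E_t$ for the expectation conditional
on everything that precedes this draw, including $a(t)$.

\section{Related Works}

Three lines of work bear on our proof.

First, Salehi et al.~\cite{salehi} introduced the reward used here and proved a
factor-$3$ bound for $k=1$. Uchiya et al.~\cite{uchiya} introduced EXP3.M, which
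extends EXP3~\cite{auer02} to $k$ plays. The proofs in~\cite{salehi,liu} are the
closest to ours, and we know of no simpler earlier proof. Both use the
second-order expansion and the convexity lemma.

Second, other samplers for related objectives are analyzed
in~\cite{namkoong,borsos,zhao,zhang}. Their guarantees concern different
algorithms. Borsos et al.~\cite{borsos} reach factor $1$ against the optimum in
hindsight, using Freedman's inequality. Zhang et al.~\cite{zhang} point out that
the analysis in~\cite{liu} treats the embeddings as independent of earlier
samples, which they are not in training.

Third, our tools are classical. Bounding the exponential by a chord comes from
the analysis of Hedge~\cite{freund} and its first application to
bandits~\cite{auer95}. Our potential is a rescaled and shifted relative entropy,
and its lower bound is a weighted form of the AM--GM step in~\cite{uchiya}.
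Theorem~\ref{thm:hindsight} uses an exponential supermartingale, as in the
analysis of EXP3.P~\cite{auer02}. Our contribution is to pair the chord bound
with~\eqref{eq:square}, and to notice that capped arms can be discarded.

\section{Algorithms}\label{sec:alg}

Algorithm~\ref{alg:main} is the sampler analyzed in~\cite{liu}: EXP3.M with
reward $a_j/q_j^2$ for arm (neighbor) $j$. It calls DepRound~\cite{gandhi},
which takes $q\in[0,1]^n$ with $\sum_jq_j=k$ and returns a random $k$-subset
containing each $j$ with probability $q_j$. We need no other property of
DepRound.

\begin{algorithm}[ht]
\caption{Bandit sampler at one vertex, with parameters $\eta$ and $\delta$.}
\label{alg:main}
\begin{algorithmic}[1]
\State Set $w_j(1)=1$ for all $j$.
\For{$t=1$ to $T$}
\State Set $\displaystyle q_j(t)=k\Big((1-\eta)
\frac{\min\{w_j(t),c_t\}}{\sum_l\min\{w_l(t),c_t\}}+\frac\eta n\Big)$ and
$U^t=\{j:w_j(t)\ge c_t\}$.
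\State Draw $S^t$ from the sampler $Q^t=\mathrm{DepRound}(k,q(t))$.
\State Set $x_j(t)=\delta a_j(t)/q_j(t)^3$ for $j\in S^t\setminus U^t$, and
$x_j(t)=0$ for all other $j$.
\State Set $w_j(t+1)=w_j(t)\,e^{x_j(t)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The cap is $c_t=\infty$ if this makes every $q_j(t)<1$. Otherwise
$c_t\le\max_jw_j(t)$ is chosen so that $\max_jq_j(t)=1$. Such a value exists by
continuity, since a small cap gives $q_j(t)=k/n$. Let $W(t)=\sum_jw_j(t)$.
Capping can only decrease the denominator in line~3, so
\begin{equation}\label{eq:facts}
q_j(t)\ge\frac{k\eta}{n}\ \text{ for all }j,\qquad
q_j(t)=1\ \text{ for }j\in U^t,\qquad
q_j(t)\ge(1-\eta)k\frac{w_j(t)}{W(t)}\ \text{ for }j\notin U^t.
\end{equation}
For $k=1$ no arm is capped and the algorithm is EXP3. The single-play choice
$a_j=\alpha_j^2\|h_j\|^2$ of~\cite{liu} also satisfies~\eqref{eq:a}, so it is
covered.

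{\bfseries Discussions.} We follow the proof in~\cite{liu} on three points.
(\textbf{a}) The bound holds in expectation. That proof takes expectations,
although the statement displays none. (\textbf{b}) The step size is $\delta$, as
in that proof and in~\cite{salehi}. The pseudocode in~\cite{liu} prints
$\delta/n$. (\textbf{c}) For $k>1$ the sampler is EXP3.M. Liu et al.\ also run
EXP3 with $k$ independent draws per update, but they describe this variant as
not rigorous, and their potential argument does not treat it.
Proposition~\ref{prop:needed} shows that all three points are necessary.

\section{Regret Analysis}

We use the parameters of~\cite{liu}, and abbreviate its threshold on $T$ and its
additive term:
\[
\eta=0.4,\quad
\delta=\sqrt{\frac{(1-\eta)\eta^4k^5\ln(n/k)}{Tn^4}},\quad
T_0=\frac{(1-\eta)n^2\ln(n/k)}{k\eta^2},\quad
B=\sqrt{\frac{Tn^4\ln(n/k)}{k^3}} .
\]
The following is Theorem~1 of~\cite{liu}, with $2.7$ in place of $10$.

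\begin{theorem}\label{thm:main}
For $T\ge T_0$ and every fixed sampler $Q^\star$, Algorithm~\ref{alg:main}
satisfies
\[
\E\sum_{t=1}^T\V^t(Q^t)\le3\,\E\sum_{t=1}^T\V^t(Q^\star)+2.7B .
\]
\end{theorem}

The proof, in Appendix~\ref{app:proofs}, exhibits a nonnegative potential that
starts at $k\ln(n/k)$. Its expected decrease at step $t$ is at least
$3\delta\,(\V^t(Q^t)-3\V^t(Q^\star))$, and summing over $t$ gives the theorem.

Two observations make this possible. The convexity lemma
of~\cite{salehi,liu} bounds $1/p$ by its tangent at $p=q$. That tangent gives
nothing once a factor of $2$ is lost in the rewards, so it cannot be combined
with our crude bound on the exponential. Identity~\eqref{eq:square} takes the
tangent at $p=3q$ instead, and tolerates the loss. Also, a capped arm is drawn
with probability $1$, so no sampler does better on it, and its reward never has
to be accounted for.

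The proof needs only $0<\delta\le(k\eta/n)^3$, and gives the additive term
$k\ln(n/k)/(3\delta)$. Thus the largest such step gives at most
$5.3\,n^3\ln(n/k)/k^2$ for every $T$, and the printed step $\delta/n$ gives
$2.7nB$. For comparison, the final inequalities of the proof in~\cite{liu} bound
$0.2\sum_t\V^t(Q^t)-0.6\sum_t\V^t(Q^\star)$ by about $9.68B$. As written, they
yield the constant $48.4$ rather than $10$.

If the sequence $a(t)$ is fixed in advance, we may take $Q^\star$ to be the
minimizer of $\sum_t\V^t(Q)$. If it depends on the samples, this minimizer is
random, a case that the proof in~\cite{liu} does not address. The stated bound
still holds.

\begin{theorem}\label{thm:hindsight}
For every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:hindsight}
\E\sum_{t=1}^T\V^t(Q^t)\le3\,\E\min_Q\sum_{t=1}^T\V^t(Q)+10B .
\end{equation}
\end{theorem}

Finally, the conventions of Section~\ref{sec:alg} cannot be removed. The
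examples are in Appendix~\ref{app:counter}, and neither theorem depends on them.

\begin{proposition}\label{prop:needed}
Inequality~\eqref{eq:hindsight} can fail, even for $T\ge T_0$, if
\textup{(a)} the expectations are removed, or \textup{(b)} the step size is
$\delta/n$, or \textup{(c)} EXP3 with $k>1$ independent draws is used.
\end{proposition}

\section{Conclusions}

In this paper, we derived the factor-$3$ guarantee for bandit samplers from the
first-order change of a single potential. Comparing with the optimum one
neighbor at a time removes the second moments, the distributions over subsets
and the rewards of capped arms from the analysis. It also improves the additive
constant, and extends to embeddings that depend on the sampler's own history.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p_j\in(0,1]$ be the inclusion probabilities of $Q^\star$, and set
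\[
\Phi_t=k\ln\frac{W(t)}{k}-\sum_jp_j\ln w_j(t).
\]
Then $\Phi_1=k\ln(n/k)$. We omit the argument $t$ where it is clear. We have
$\Phi_t\ge0$, because $p_j\le1$ and the weighted AM--GM inequality give
\begin{equation}\label{eq:amgm}
\frac1k\sum_jw_j\ \ge\ \sum_j\frac{p_j}{k}w_j\ \ge\ \prod_jw_j^{p_j/k}.
\end{equation}

By~\eqref{eq:a} and~\eqref{eq:facts},
$0\le x_j\le\delta\,(n/(k\eta))^3=\sqrt{T_0/T}\le1$, so $e^{x_j}\le1+1.8x_j$.
Moreover, either $x_j=0$ or $kw_j/W\le q_j/0.6$. Using $\ln(1+u)\le u$, we get
\begin{equation}\label{eq:step}
k\ln\frac{W(t+1)}{W(t)}\le1.8\sum_j\frac{kw_j}{W}x_j\le3\sum_jq_jx_j,
\qquad\text{so}\qquad
\Phi_t-\Phi_{t+1}\ge\sum_j(p_j-3q_j)x_j .
\end{equation}

Every arm satisfies
\begin{equation}\label{eq:arm}
(p_j-3q_j)\,\E_tx_j\ \ge\ 3\delta\Big(\frac{a_j}{q_j}-\frac{3a_j}{p_j}\Big).
\end{equation}
Indeed, if $j\notin U^t$, then $\E_tx_j=\delta a_j/q_j^2$, and the left side
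minus the right side is $\delta a_j(p_j-3q_j)^2/(p_jq_j^2)\ge0$. If $j\in U^t$,
the left side is $0$, and the right side is at most $0$ because $q_j=1\ge p_j$.

Take expectations in~\eqref{eq:step}, apply~\eqref{eq:arm}, and sum over $t$:
\[
\E\sum_{t=1}^T\big(\V^t(Q^t)-3\V^t(Q^\star)\big)
\le\frac{\Phi_1-\E\Phi_{T+1}}{3\delta}
\le\frac{k\ln(n/k)}{3\delta}
=\frac{B}{3\eta^2\sqrt{1-\eta}}\le2.7B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hindsight}]
Suppose first that $T\le4T_0=15n^2\ln(n/k)/k$. Then~\eqref{eq:a}
and~\eqref{eq:facts} already give
$\sum_t\V^t(Q^t)\le2.5\,Tn/k\le2.5\sqrt{15}\,B\le10B$.

Now let $T>4T_0$, so that $0\le x_j\le\frac12$. On $[0,\frac12]$ we have
$e^x\le1+1.35x$ and $e^{-x}\le1-\frac34x$, by convexity and a check at the
endpoints. The first bound gives~\eqref{eq:step} with $1.35/0.6=\frac94$ in
place of $3$. Hence, on every sample path and for every sampler $Q$ with
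inclusion probabilities $p_j>0$,
\begin{equation}\label{eq:path1}
\sum_{t,j}\big(p_j-\tfrac94q_j(t)\big)x_j(t)\le k\ln(n/k).
\end{equation}

Let $y_j(t)=\E_tx_j(t)$. The second bound gives
$\E_te^{-x_j}\le1-\frac34y_j\le e^{-3y_j/4}$. By conditioning successively on
steps $T,\dots,1$, the variable $z_j=\exp\sum_t\big(\frac34y_j(t)-x_j(t)\big)$
has mean at most $1$. Thus $Z=\sum_jz_j$ satisfies $\E\ln Z\le\ln\E Z\le\ln n$.
Inequality~\eqref{eq:amgm}, with $z_j$ in place of $w_j$, reads
\begin{equation}\label{eq:path2}
\sum_{t,j}p_j\big(\tfrac34y_j(t)-x_j(t)\big)\le k\ln(Z/k).
\end{equation}
Using first~\eqref{eq:arm}, and then the sum of~\eqref{eq:path1}
and~\eqref{eq:path2}, we obtain
\[
\frac{9\delta}{4}\sum_t\big(\V^t(Q^t)-3\V^t(Q)\big)
\le\frac34\sum_{t,j}(p_j-3q_j)y_j
\le k\ln\frac nk+k\ln\frac Zk+\frac94\sum_{t,j}q_j(x_j-y_j).
\]
The right side does not depend on $Q$. Its mean is at most $2k\ln(n/k)$, since
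the last sum has mean $0$. Taking the supremum over $Q$ and then expectations
proves~\eqref{eq:hindsight} with the additive term
$8k\ln(n/k)/(9\delta)\le7.2B$.
\end{proof}

\section{Counterexamples}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
In (a) and (b), take $k=1$ and $a(t)=(1,0,\dots,0)$ for all $t$. Then
$\V^t(Q^t)=1/q_1(t)$, and the weights $w_2,\dots,w_n$ stay equal to $1$. A
sampler with $p_1=\frac12$ shows that the right side of~\eqref{eq:hindsight} is
at most $6T+10B$.

(\textbf{a}) Let $n=7$. With probability $(6/7)^T>0$, arm $1$ is never drawn.
The cumulative variance is then $7T$, which exceeds $6T+10B$ for large $T$.

(\textbf{b}) Let $T=n^5$ and $n\to\infty$, so that $T\ge T_0$ and $B=o(T)$.
If~\eqref{eq:hindsight} held, we would have $\E\sum_t1/q_1(t)\le7T$ for large
$n$. The bound on $W(t+1)/W(t)$ in~\eqref{eq:step}, with step $\delta/n$, would
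then give
\[
\E\ln\frac{W(T+1)}{n}\le\frac{3\delta}{n}\cdot7T=O\Big(\sqrt{\tfrac{\ln n}{n}}\Big).
\]
For every $t\le T$ we have
\[
\frac{w_1(t)}{W(t)}=1-\frac{n-1}{W(t)}\le\ln\frac{W(t)}{n-1}\le\ln\frac{W(T+1)}{n-1}.
\]
Hence $\max_t\E q_1(t)\to0$. By Jensen's inequality,
$\E\sum_t1/q_1(t)\ge T/\max_t\E q_1(t)>7T$ for large $n$, a contradiction.

(\textbf{c}) This variant makes $k$ independent draws from
$q_j=0.6\,w_j/W+0.4/n$. Its effective variance is $\sum_ja_j/q_j$ with
$a_j=\alpha_j^2\|h_j\|^2/k$, and it is compared with fixed probability vectors.
The weight of a drawn arm is multiplied by $\exp(\delta a_j/q_j^3)$. The example
works whether this is done once per step or once per draw.

Let $n=2k$ be large and $T=n^2\ge T_0$. Then $B=\Theta(n^{3/2})$, and
$M:=\delta n^3/k=\Theta(n^{3/2})$. In each step one \emph{active} arm
$j\in\{1,2\}$ has $\alpha_j=1$. The vector with $p_1=p_2=\frac13$ has variance
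at most $3/k$ per step, so the right side of~\eqref{eq:hindsight} is
$O(n^{3/2})$.

Until arm $1$ is first drawn, let it be active with $\|h_1\|^2=1/n$. This phase
has expected length at most $1/(1-e^{-1/2})<3$. It ends with
$D:=\ln(w_1/w_2)\in[M/n,M/2]$. From then on, let the active arm $j$ be the one
of smaller weight, with $\|h_j\|^2=(nq_j)^3$. Every update changes $D$ by an
integer multiple of $M$, so $|D|\ge M/n\ge\ln n$ throughout. It follows that
$w_j/W\le1/n$ and $0.4\le nq_j\le1$. In particular $\|h_j\|\le1$, and each such
step has variance $(n/k)(nq_j)^2\ge0.32$. The left side
of~\eqref{eq:hindsight} is therefore at least $0.32(n^2-3)$, which exceeds the
right side for large $n$.
\end{proof}

\end{document}
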